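\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}

\title{A short derivation of Whittle's index\\ for limited processor sharing servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index policies let a dispatcher compare servers that differ in speed and in scheduling discipline. For discrete-time limited processor sharing (LPS-$d$) servers with non-decreasing holding costs, under the steady-state cost criterion, Ayesta, Gupta and Verloop stated that each server is indexable and expressed Whittle's index through the stationary distributions of threshold policies. Their formula has two hypotheses: the acceptance probability increases strictly with the threshold, and the expression itself is non-increasing in the queue length.

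We give a short, self-contained proof of this result, based on one test function and one telescoping sum. It also shows that the first hypothesis holds for every server of capacity $q<1$. As a separate complement, we prove that \emph{(i)} the second hypothesis holds when $q<1$ and the cost is non-decreasing and convex, and that \emph{(ii)} it can fail without convexity.
\end{abstract}

\textbf{keywords:} Load balancing, limited processor sharing, restless bandits, Whittle's index, skip-free chains.

\section{Introduction}
We consider a dispatcher that routes Bernoulli arrivals to servers of the LPS-$d$ type. Such a server splits its capacity $q\in(0,1]$ equally among the first $d$ jobs in its queue, so that $d=1$ is First Come First Served (FCFS) and $d=\infty$ is Processor Sharing (PS). Whittle's relaxation \cite{Whittle} replaces the routing problem by one admission control problem per server. The solution of the latter assigns an index to each queue length, and the dispatcher then favors the server of largest index.

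The main result of Ayesta, Gupta and Verloop \cite[Propositions 2 and 3]{AGV} concerns this one-server problem, with stationary policies, the steady-state cost criterion, and a non-decreasing, polynomially bounded holding cost. It says that the server is indexable, and that its index is the ratio $w(n)$ in \eqref{eq:w} below, provided that
\begin{itemize}
\item[(A)] the stationary acceptance probability is strictly increasing in the threshold, and
\item[(B)] $w(n)$ is non-increasing in $n$.
\end{itemize}
For $d>1$, both hypotheses are supported in \cite{AGV} by numerical evidence only.

The derivation in \cite{AGV} starts from an optimal policy, whose existence it takes for granted. It compares two relabeled Markov chains through a stochastic comparison theorem to get a weak form of (A), differentiates a concave envelope to get indexability, and then identifies the breakpoints of the envelope. The comparison is the hard step, and the matrix inequality on which it rests fails for $d\ge2$ (Remark~\ref{rmk:gap}).

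Our proof uses instead a single function, whose drift equals one in every state when arrivals are accepted. It gives the blocking probabilities of all thresholds at once, in a form that shows them to be decreasing. Indexability and the index are then read off from the difference of two threshold costs. We need no comparison theorem, envelope argument or dynamic programming, only basic facts about stationary distributions.

The paper contributes the following.
\begin{itemize}
\item A short proof of the main result of \cite{AGV}, for all $d$, all arrival probabilities $p\in(0,1)$ and all non-decreasing costs. Hypothesis (A) is proved for $q<1$; it is false for $q=1$.
\item From the same computation, a min-max formula for the index that holds for $q<1$ without (B).
\item A proof of (B) for $q<1$ and non-decreasing convex costs, and a counterexample with a non-convex cost. The main proof does not use these complements.
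\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the whole proof of the main result. Section~\ref{sec:mono} discusses (B), with one proof placed in the appendix, and Section~\ref{sec:end} concludes.

\section{Related literature}\label{sec:related}
We mention only the work closest to ours, and refer to \cite{NMreview} for a survey of restless bandits.

Borkar and Pattathil \cite{BP} treat PS servers with linear costs and $q>2p$. They work with the dynamic programming equation and the convexity of the value function, and they compute the index iteratively. The comparison of relabeled chains in \cite{AGV} comes from their Lemma~5.1, while the envelope argument follows Glazebrook, Kirkbride and Ouenniche \cite{GKO}. General conditions under which the index is a ratio of cost and work increments are given by Ni\~no-Mora \cite{NM06}, by Larra\~naga, Ayesta and Verloop \cite{LAV} for birth-and-death bandits, and in \cite{AGV2}. These criteria leave analogues of (A) and (B) to be checked in each model. When (B) fails, \cite{AGV2} computes the index by a recursive algorithm.

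Several of our ingredients are known. From \cite{AGV} we keep two ideas: the cost of a policy depends only on its first passive state, and $w(n)$ is found by equating the costs of neighboring thresholds. Solving a Poisson equation by forward recursion is classical for chains that move up by at most one step; see Wijngaard and Stidham \cite{WS} and Chen and Zhang \cite{CZ}. The monotonicity \eqref{eq:mono} is also used in \cite[Lemma~4.1]{BP}. Expression \eqref{eq:minmax} is the min-max formula of monotone regression, due to Ayer et al.\ \cite{Ayer}. What we add to the main argument is the proof of Lemma~\ref{lem:block}, which exploits the fact that the mean number of departures is the same in all non-empty states. No result of these papers is assumed below.

\section{Model description}\label{sec:model}
The index of a server depends on that server alone, so we fix one, with parameters $q\in(0,1]$ and $d\in\{1,2,\dots\}\cup\{\infty\}$. If a slot begins with $m\ge1$ jobs, each of the first $\min\{m,d\}$ jobs leaves independently with probability $q/\min\{m,d\}$. Let $R_m$ be the number of departures, with $R_0=0$. Independently, $\psi\in\{0,1\}$ jobs arrive, where $\PP(\psi=1)=p\in(0,1)$. The next state is
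\[
Y_m:=m-R_m\quad\text{if the server is \emph{passive}},\qquad
Z_m:=Y_m+\psi\quad\text{if it is \emph{active}}.
\]
We define these variables together, from independent uniform variables $U_1,U_2,\dots$ on $[0,1]$: job $i\le\min\{m,d\}$ leaves if $U_i\le q/\min\{m,d\}$. A job that stays when $m$ jobs are present also stays when $m+1$ are present, and $\E R_m=q$ for $m\ge1$. Hence
\begin{equation}\label{eq:mono}
Y_m\le Y_{m+1},\qquad
\E(Y_{m+1}-Y_m)=\begin{cases}1-q,&m=0,\\ 1,&m\ge1,\end{cases}
\end{equation}
and the same holds for $Z_m$. We write $\Delta f(m)=f(m+1)-f(m)$.

\subsection*{Stochastic optimal control}
Let $C(m)$ be a non-decreasing holding cost, $D$ a finite blocking cost, and $W\in\mathbb R$ the subsidy for passivity. As in \cite{AGV}, a policy $\phi$ assigns an action to each state, and we consider the policies under which the queue length has a stationary distribution. This distribution is unique, since state $0$ can be reached from every state. With $N^\phi$ distributed according to it, the one-server problem \cite[Equation (8)]{AGV} is to minimize
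\begin{equation}\label{eq:problem}
\E\,C(N^\phi)-(W-pD)\,\PP(\phi\text{ is passive in }N^\phi).
\end{equation}
Throughout, ``optimal'' refers to this steady-state criterion.

\begin{defn}
Let $\cD(W)$ be the set of states in which some optimal policy is passive. The server is indexable if $\cD(W')\subseteq\cD(W)$ whenever $W'<W$. Whittle's index $W(n)$ is then the least $W$ with $n\in\cD(W)$.
\end{defn}

In \cite{AGV} the index is described as the least subsidy at which the two actions are equally good. Under (B) we will check that both actions are optimal at $W(n)$, so that the two descriptions agree.

\section{Derivation of Whittle's index}\label{sec:main}
Section~\ref{sec:thr} describes $\cD(W)$ in terms of thresholds, Section~\ref{sec:block} orders their blocking probabilities, and Section~\ref{sec:index} deduces the main result.

\subsection{Threshold policies}\label{sec:thr}
For an integer $n\ge-1$, \emph{threshold $n$} is the policy that is active exactly in the states $m\le n$. Its stationary distribution $\pi^n$ is carried by $\{0,\dots,n+1\}$, and its cost \eqref{eq:problem} is
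\[
g_n(W)=c_n-(W-pD)\,b_n,\qquad\text{where}\quad c_n:=\sum_m C(m)\pi^n(m),\quad b_n:=\pi^n(n+1).
\]
A policy whose first passive state is $i+1$ agrees with threshold $i$ on the closed set $\{0,\dots,i+1\}$, so it costs $g_i(W)$.

The only other policy is always active. Suppose that it has a stationary distribution $\pi^\infty$. Start it from $\pi^\infty$, start threshold $n$ from $0$, and use the same $U_i$ and $\psi$ for both in each slot. By \eqref{eq:mono} the second queue never exceeds the first, so $c_n\le\sum_mC(m)\pi^\infty(m)$ and $b_n\le\sum_{m>n}\pi^\infty(m)\to0$. Thus no policy costs less than $\inf_n g_n(W)$.

It follows that $n\in\cD(W)$ exactly when the best of the thresholds $-1,\dots,n-1$ is optimal, that is,
\begin{equation}\label{eq:D}
n\in\cD(W)\iff\text{there is } i\in\{0,\dots,n\}\text{ such that } g_j(W)-g_{i-1}(W)\ge0\text{ for all } j\ge n.
\end{equation}

\subsection{Blocking probabilities}\label{sec:block}
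The acceptance probability of threshold $n$ is $\sum_{m\le n}\pi^n(m)=1-b_n$, so the next lemma is hypothesis (A).

\begin{lem}\label{lem:block}
If $q<1$, then $b_n$ is positive and strictly decreasing in $n\ge-1$.
\end{lem}

\begin{proof}
We have $Z_m\le m+1$, and equality has positive probability. Hence the equations
\begin{equation}\label{eq:H}
H(0)=0,\qquad \E H(Z_m)=H(m)+1\quad(m\ge0)
\end{equation}
determine $H(1),H(2),\dots$ one after another. Put $h=\Delta H$. Under threshold $n$, the expected one-step change of $H$ is $1$ in the states $m\le n$, and $1-p\,\E h(Y_{n+1})$ in state $n+1$, where the arrival is refused. Its stationary mean is zero, so
\begin{equation}\label{eq:b}
b_n\cdot p\,\E h(Y_{n+1})=1.
\end{equation}
By \eqref{eq:mono}, it now suffices to show that $h$ is positive and strictly increasing.

We have $h(0)=1/p$, and subtracting consecutive equations in \eqref{eq:H} gives
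\begin{equation}\label{eq:avg}
h(m)=\E\sum_{Z_m\le y<Z_{m+1}}h(y).
\end{equation}
Suppose that $0<h(0)<\dots<h(m)$ but $h(m+1)\le h(m)$. Since $Z_{m+1}\le m+2$, every term of the sum is at most $h(m)$. If $m=0$, the mean number of terms is $1-q<1$. If $m\ge1$, it is $1$, and the smaller term $h(m-1)$ is present with positive probability, for instance when $\psi=0$, $U_1\le q/\min\{m,d\}$ and $U_2,\dots,U_{m+1}>q$. In both cases the right side of \eqref{eq:avg} is less than $h(m)$, a contradiction.
\end{proof}

If $q=1$, a lone job always leaves, so the set $\{0,1\}$ is closed under every policy. Then $1=b_{-1}\ge b_0\ge b_1=b_2=\dots=0$. Hypothesis (A) is false in this case, but $b_n$ is still non-increasing.

\subsection{Indexability and Whittle's index}\label{sec:index}
For $q<1$ and $n\ge0$, let $a_n:=b_{n-1}-b_n>0$ and
\begin{equation}\label{eq:w}
w(n):=pD-\frac{c_n-c_{n-1}}{a_n}
=pD-\frac{\sum_{m=0}^{n}C(m)[\pi^{n}(m)-\pi^{n-1}(m)]+C(n+1)\pi^{n}(n+1)}
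{\sum_{m=0}^n\pi^n(m)-\sum_{m=0}^{n-1}\pi^{n-1}(m)}.
\end{equation}
This is Equation (9) of \cite{AGV}. Since (A) forces $q<1$, the following statement contains Propositions 2 and 3 of that paper.

\begin{prop}\label{prop:main}
Let $p\in(0,1)$, $q\in(0,1]$, $1\le d\le\infty$, and let $C$ be non-decreasing. Then the server is indexable. If $q<1$, Whittle's index is
\begin{equation}\label{eq:minmax}
W(n)=\min_{0\le i\le n}\ \sup_{j\ge n}\ \frac{\sum_{l=i}^j a_l\,w(l)}{\sum_{l=i}^j a_l}.
\end{equation}
If moreover $w$ is non-increasing, then $W(n)=w(n)$, and at this subsidy both actions are optimal in state $n$.
\end{prop}

\begin{proof}
Each difference in \eqref{eq:D} is affine in $W$, with slope $b_{i-1}-b_j\ge0$. So $\cD(W)$ grows with $W$, which is indexability. For $q<1$, the definition of $w$ gives $g_l(W)-g_{l-1}(W)=a_l(W-w(l))$, and therefore
\begin{equation}\label{eq:tel}
g_j(W)-g_{i-1}(W)=\sum_{l=i}^j a_l\,(W-w(l)).
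\end{equation}
By \eqref{eq:D}, $n\in\cD(W)$ if and only if $W$ is at least the right side of \eqref{eq:minmax}. That side is finite, since the averages with $i=0$ equal $pD-(c_j-C(0))/(1-b_j)\le pD$. This proves \eqref{eq:minmax}.

If $w$ is non-increasing, the supremum is attained at $j=n$ and the minimum at $i=n$, so $W(n)=w(n)$. At $W=w(n)$, the terms of \eqref{eq:tel} are non-positive for $l\le n$ and non-negative for $l\ge n$. Hence thresholds $n-1$ and $n$ are both optimal.
\end{proof}

This completes the proof of the main result.

\begin{rmk}
One can read $H(m)$ as the mean time to reach $m$ from $0$ when all jobs are accepted. Equation \eqref{eq:b} is then Kac's formula for the mean return time to state $n+1$.
\end{rmk}

\begin{rmk}\label{rmk:gap}
The weak form of Lemma~\ref{lem:block} is derived in \cite[Appendix A.1]{AGV} from a matrix inequality $P_1U\le P_2U$. Its first row says that $\PP(R_{n+1}\ge r)\le\PP(R_{n+2}\ge r)$ for all $r$. For $d\ge2$, $n=0$ and $r=1$, this reads $q\le q-q^2/4$, which is false. Section~\ref{sec:block} shows that the conclusion drawn there is nevertheless correct.
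\end{rmk}

\section{Monotonicity of the closed-form expression}\label{sec:mono}
We now ask when (B) holds. For FCFS, it is verified in \cite[Proposition 4]{AGV} for all non-decreasing costs, using the explicit stationary distribution.

\subsection{Convex cost criterion}
For general $d$, convexity is enough. This covers the linear cost criterion of \cite{AGV}. The proof is in Appendix~\ref{app}.

\begin{prop}\label{prop:convex}
Let $p,q\in(0,1)$ and $1\le d\le\infty$. If $C$ is non-decreasing and convex, then $w$ is non-increasing, and hence Whittle's index is given by \eqref{eq:w}.
\end{prop}

\subsection{A non-convex cost criterion}
Take $d=2$, $p=1/2$, $q=2/3$ and $C(m)=\mathbf 1_{\{m\ge2\}}$. The balance equations give
\[
\pi^2=\frac{(73,102,45,18)}{238},\qquad
\pi^3=\frac{(241,336,153,90,36)}{856},\qquad
\pi^4=\frac{(398,555,252,153,90,36)}{1484}.
\]
Therefore
\[
w(3)-pD=-\frac{693}{380}\approx-1.824,\qquad w(4)-pD=-\frac{1125}{628}\approx-1.791,
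\]
and (B) fails. The index \eqref{eq:minmax} is always non-increasing in $n$, so here it does not coincide with $w$. Thus (B) cannot be dropped from the last assertion of Proposition~\ref{prop:main}.

\section{Concluding remark}\label{sec:end}
The binomial law of the departures plays little part in Section~\ref{sec:main}. The argument rests on \eqref{eq:mono} and on the fact that the queue grows by at most one job per slot, so it may be useful for other disciplines with a constant mean service capacity. Batch arrivals would need a new idea, since \eqref{eq:H} would no longer be a forward recursion. We have also not considered criteria finer than \eqref{eq:problem}, such as bias optimality, which distinguish between actions in transient states.

\appendix
\section{Proofs for the convex cost criterion}\label{app}
This appendix is used only for Proposition~\ref{prop:convex}. We assume $q<1$ and write $Sf(m):=\E f(Y_m)$.

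\subsection{Second differences after service}
\begin{lem}\label{lem:second}
Let $m\ge1$ and $\sigma\ge0$. If $\Delta^2f(y)\le\sigma$ for $0\le y\le m$, then $\Delta^2(Sf)(m)\le\sigma$.
\end{lem}

\begin{proof}
On $\{0,\dots,m+2\}$ we can write
\[
f(y)=\alpha+\beta y+\frac{\sigma}{2}y^2-\sum_{j=1}^{m+1}\gamma_j\,(j-y)^+,\qquad \gamma_j=\sigma-\Delta^2f(j-1)\ge0.
\]
For $k\ge1$ we have $\E Y_k=k-q$ and $\E Y_k^2=(k-q)^2+q-q^2\max\{1/k,1/d\}$, where the maximum is convex in $k$. So the first three terms contribute at most $\sigma$ to $\Delta^2(Sf)(m)$. It remains to show that $\Delta^2e(m)\ge0$ for $e(k):=\E(j-Y_k)^+$.

If $m<j$, this holds because $e(k)\ge j-k+q$ for $k\ge1$, with equality at $k=m$ and $k=m+1$.

If $m\ge j$, it suffices to have $e(m+1)\le e(m)/2$. This follows once $\PP(Y_{m+1}=y)\le\frac12\PP(Y_m=y)$ for $0\le y<m$. Setting $r=m-y$, we prove the stronger bound
\[
\PP(R_{m+1}=r+1)\le\frac{q}{r+1}\,\PP(R_m=r),\qquad 1\le r\le m.
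\]
For $m<d$, the two sides are the values of $\frac{q}{r+1}\binom mr\theta^r(1-\theta)^{m-r}$ at $\theta=q/(m+1)$ and at $\theta=q/m$, and this function increases on $[0,r/m]$. For $m\ge d$, the left side vanishes if $r\ge d$. Otherwise it equals the right side multiplied by $(d-r)/(d-q)\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:convex}}
Adding $\varepsilon m^2$ to $C(m)$ and letting $\varepsilon\downarrow0$ in \eqref{eq:w}, we may assume that $\Delta C>0$ and $\Delta^2C>0$. Fix $n\ge0$, and set $W=w(n)$ and $g=g_{n-1}(W)=g_n(W)$. By \eqref{eq:tel}, the inequality $w(n+1)\le w(n)$ is equivalent to $g_{n+1}(W)\ge g$.

As in \eqref{eq:H}, define $V$ by $V(0)=0$ and $\E V(Z_m)=V(m)+C(m)-g$, and put
\[
\Phi:=p\,S(\Delta V)=C-g+V-SV.
\]
Under threshold $m-1$, the stationary mean change of $V$ is $c_{m-1}-g-b_{m-1}\Phi(m)=0$. Hence
\[
g_{m-1}(W)-g=b_{m-1}\bigl(\Phi(m)-(W-pD)\bigr),\qquad m\ge0.
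\]
Thus $\Phi(n)=\Phi(n+1)=W-pD$, and we have to show that $\Delta\Phi(n+1)\ge0$. With $s:=\Delta^2V$,
\begin{equation}\label{eq:Phi}
\Delta\Phi(m)=p\,\E\sum_{Y_m\le y<Y_{m+1}}s(y)
\end{equation}
is a combination of $s(0),\dots,s(m)$ with non-negative coefficients, not all zero. We distinguish two cases.

\begin{description}
\item[Case $s(0)\ge0$:] For $m\ge1$, the subtraction that gave \eqref{eq:avg} shows that $\Delta V(m)+\Delta C(m)$ is a weighted average of $\Delta V(0),\dots,\Delta V(m+1)$. If $\Delta V(0)\le\dots\le\Delta V(m)$, then $\Delta C(m)>0$ forces $\Delta V(m+1)>\Delta V(m)$. By induction $s\ge0$ everywhere, and \eqref{eq:Phi} gives $\Delta\Phi(n+1)\ge0$.

\item[Case $s(0)<0$:] Since $\Delta\Phi(n)=0$, \eqref{eq:Phi} shows that $\sigma:=\max_{0\le y\le n}s(y)\ge0$. So $\sigma=s(m)$ for some $1\le m\le n$. Suppose that $m<n$. Then Lemma~\ref{lem:second} applies at $m$ to $f(y)=(1-p)V(y)+pV(y+1)$, for which $Sf=V+C-g$. It gives $\sigma+\Delta^2C(m)\le\sigma$, which is impossible. Hence $m=n$, and Lemma~\ref{lem:second} applied to $V$ yields
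\[
\Delta\Phi(n+1)=\Delta^2\Phi(n)=\Delta^2C(n)+\sigma-\Delta^2(SV)(n)>0.
\]
\end{description}
Therefore $w$ is non-increasing, and Proposition~\ref{prop:main} identifies it with Whittle's index. \qed

\end{document}
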